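\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\PP}{\mathbf{P}}
\DeclareMathOperator{\KL}{\mathbf{K}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\Rhat}{\widehat{R}_{\phi}}
\newcommand{\Ghat}{\widehat{G}_{\rho,\phi}}
\newcommand{\gibbs}{\widehat{\rho}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\textbf{PAC-Bayes under heavy tails at the cost of one bit}}
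\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical PAC-Bayesian bounds rest on Hoeffding's comparison between the mean of bounded variables and a binomial proportion. We show that this comparison holds under a second moment bound alone, up to a factor of two, when the sample mean is replaced by one explicit estimator. The estimator takes $O(n^{2})$ arithmetic operations, and serves all non-negative convex functions and all confidence levels at once. The same construction applies to every real-valued statistic of independent coin flips, and in this generality the factor two is optimal. Consequently the bounds of McAllester, Seeger--Maurer and Catoni hold for heavy-tailed losses after adding $\log 2$ to the relative entropy, and the associated Gibbs posterior attains the exact limiting minimax risk over exponentially large classes. We also show that the moment condition defines a maximal convex class to which Hoeffding's inequality extends, and that every average of truncated losses falls short of our guarantee by a power of $n$.
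\end{abstract}

\section{Introduction}\label{sec:intro}

PAC-Bayesian theory began as a theory of bounded losses \citep{mcallester1999,mcallester2003}. Its sharpest classical results, the kl bound \citep{seeger2002,maurer2004} and Catoni's bound \citep{catoni2007}, come from a common argument \citep{germain2009,begin2016}. A change of measure reduces the problem to a single hypothesis, and an inequality of Hoeffding \citep{hoeffding1963} then replaces the losses of that hypothesis by coin flips. After these two steps, all that remains is a binomial computation.

For heavy-tailed losses the second step fails, and two kinds of substitute have been developed. The first keeps the empirical risk. The resulting bounds either depend polynomially on the confidence level \citep{alquier2018}, or depend on it logarithmically but contain the empirical risk or an empirical second moment, whose own upper tails are polynomial \citep{kuzborskij2019,haddouche2023,chugg2023,rodriguez2024}. The second kind truncates the losses at a scale tuned to a prescribed confidence level or complexity \citep{audibert2011,catoni2012,catoni2017}. Holland \citep{holland2019} used such an estimator to define a robust Gibbs posterior. His bound contains a term that may grow with the sample size. He observed that a risk estimator with sub-Gaussian deviations at all levels would remove this difficulty, but doubted that one exists under a few moments, and suggested that heavy tails force a concession in the rate, the divergence or the confidence. How much of the theory for bounded losses must really be given up?

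We show that for the classical bounds the cost is at most one bit. Our main result, Theorem \ref{thm:main}, is Hoeffding's comparison with the bound $|x|\le\sqrt{M}$ weakened to $\E x^{2}\le M$, for a new estimator and with an extra factor of two. The idea is to treat each rescaled observation as the success probability of a coin, even when it lies outside $[0,1]$, and to repair the resulting signed probabilities only at the last step. Section \ref{sec:bg} recalls the relevant theory and the closest results. Section \ref{sec:estimator} constructs the estimator, proves the comparison and describes its limits. Section \ref{sec:bounds} derives the PAC-Bayesian bounds and the Gibbs posterior. Three longer proofs are placed in the appendix.

\section{PAC-Bayesian theory based on the binomial comparison}\label{sec:bg}

Let $z_{1},\ldots,z_{n}$ be independent with law $\mu$, and let $l(h;z)$ be a jointly measurable real-valued loss, indexed by $h$ in a model $\HH$. We write $R(h)=\E_{\mu}l(h;z)$ for the risk and $\widehat{R}(h)$ for the empirical risk. For a distribution $\rho$ on $\HH$, put $G_{\rho}=\E_{\rho}R$ and $\widehat{G}_{\rho}=\E_{\rho}\widehat{R}$. The prior is $\nu$, relative entropy is $\KL(\rho;\nu)$, and $\delta\in(0,1)$ is the confidence parameter. Finally, $B_{p}$ denotes a $\text{Binomial}(n,p)$ variable, and
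\[
\kl(q,p)=q\log\frac{q}{p}+(1-q)\log\frac{1-q}{1-p}.
\]

\begin{thm}[Binomial comparison \citep{hoeffding1963,maurer2004}]\label{thm:hoeffding}
If $x_{1},\ldots,x_{n}$ are iid in $[0,1]$ with mean $p$, then $\E\Phi(n^{-1}\sum_{i}x_{i})\le\E\Phi(B_{p}/n)$ for every convex $\Phi:[0,1]\to\RR$.
\end{thm}

Call $\Delta:[0,1]^{2}\to(-\infty,\infty]$ a \emph{comparator} if it is Borel, jointly convex, bounded below, and finite on $[0,1]\times(0,1)$. Set
\[
I_{\Delta}(n)=\sup_{p\in[0,1]}\E\exp\big(n\Delta(B_{p}/n,p)\big).
\]

\begin{thm}[PAC-Bayes for bounded losses \citep{germain2009,begin2016}]\label{thm:bounded}
Let $0\le l\le1$ and let $\Delta$ be a comparator. With probability at least $1-\delta$, for all $\rho$,
\[
n\Delta(\widehat{G}_{\rho},G_{\rho})\le\KL(\rho;\nu)+\log\frac{I_{\Delta}(n)}{\delta}.
\]
\end{thm}

\noindent The bounds of McAllester, Seeger--Maurer and Catoni are special cases. For the second of these one uses
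\begin{equation}\label{eq:maurer}
I_{\kl}(n)\le2\sqrt{n},\qquad n\ge1;
\end{equation}
see \citep{maurer2004} and \citep[Lemma 19]{germain2015}.

Now suppose only that $\E_{\mu}l(h;z)^{2}\le M$. The estimator in \citep{holland2019} is $\widehat{R}_{\psi}(h)=(s/n)\sum_{i}\psi(l(h;z_{i})/s)$ for a soft truncation $\psi$. Catoni's argument gives
\[
\E\exp\big(\lambda(\widehat{R}_{\psi}(h)-R(h))\big)\le\exp\big(\lambda^{2}M/(2n)\big)
\]
at the two values $\lambda=\pm n/s$. A union bound over scales therefore recovers McAllester's rate to leading order, with a different estimator at each scale. Alternatively, the method of Devroye et al.\ \citep[Theorem 3.2]{devroye2016} gives one estimator for all confidence levels, with the constant $4e\sqrt{2+4\log2}\approx24$ in place of $\sqrt{2}$. (Their impossibility theorems concern adaptation to an \emph{unknown} variance, and do not apply when $M$ is given.) Sharp first-order results are known for tuned estimators: the constant $\sqrt{2}$ at a prescribed confidence level \citep{catoni2012,lee2021}, and the exact large deviation exponent at a prescribed margin \citep{vanparys2026}. These works use the variance, which may be smaller than $M$. None of them gives a counterpart of Theorem \ref{thm:hoeffding}, and we know of no such counterpart for any estimator.

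In section \ref{sec:bounds} we obtain a risk estimator $\Rhat$ that depends only on the observed losses and on $M$. After an affine change of scale, it satisfies
\[
n\Delta(\E_{\rho}\Rhat,G_{\rho})\le\KL(\rho;\nu)+\log\frac{I_{\Delta}(n)}{\delta}+\log2
\]
for all $\rho$ with probability at least $1-\delta$, whatever the comparator, prior and confidence level.

\section{An estimator using signed Bernoulli noise}\label{sec:estimator}

\paragraph{Notation}
In this section the data are real random variables $x=(x_{1},\ldots,x_{n})$. We assume that there are constants $p_{1},\ldots,p_{n}$ with
\begin{equation}\label{eq:cond}
\E[x_{i}\mid x_{1},\ldots,x_{i-1}]=p_{i},\qquad \E[x_{i}^{2}\mid x_{1},\ldots,x_{i-1}]\le p_{i}.
\end{equation}
Then $p_{i}^{2}\le p_{i}$, so $p_{i}\in[0,1]$. Let $\xi=(\xi_{1},\ldots,\xi_{n})$ have independent $\text{Bernoulli}(p_{i})$ coordinates. Condition \eqref{eq:cond} says that $x_{i}$ has the mean of $\xi_{i}$ and no larger variance. It places no restriction on the support. The main case is an iid sample from a law in
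\[
\QQ=\Big\{P:\int(2u-1)^{2}\,dP(u)\le1\Big\},
\]
which is the class of square-integrable laws whose second moment is at most their mean.

\paragraph{Estimator definition}
For $x\in\RR^{n}$ and $A\subset\{0,1\}^{n}$, put
\[
w_{x}(A)=\sum_{\omega\in A}\ \prod_{i:\omega_{i}=1}x_{i}\prod_{i:\omega_{i}=0}(1-x_{i}).
\]
For $x\in[0,1]^{n}$ this is the law of independent coins with success probabilities $x_{i}$. In general it is a signed measure of total mass one. As a function of $x$, it is the multilinear extension \citep{owen1972} of the indicator of $A$. We map signed probabilities back to $[0,1]$ using
\[
\phi(u)=\frac{u^{2}}{u^{2}+(1-u)^{2}},\qquad u\in\RR.
\]
The denominator is at least $1/2$, so
\begin{equation}\label{eq:phi}
\phi(u)\le2u^{2},\qquad 1-\phi(u)=\phi(1-u)\le2(1-u)^{2}.
\end{equation}

Let $T:\{0,1\}^{n}\to\RR$ be any statistic, with distinct values $t_{0}<\cdots<t_{m}$. We extend it to $\RR^{n}$ by
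\begin{equation}\label{eq:sharp}
T^{\sharp}(x)=t_{0}+\sum_{j=1}^{m}(t_{j}-t_{j-1})\,\phi\big(w_{x}\{T\ge t_{j}\}\big).
\end{equation}
The function $T^{\sharp}$ is smooth, takes values in $[t_{0},t_{m}]$, and equals $T$ on $\{0,1\}^{n}$. Applying this to the proportion of successes gives our mean estimator,
\begin{equation}\label{eq:xhat}
\xhat=\frac{1}{n}\sum_{k=1}^{n}\phi(F_{k}),\qquad F_{k}=w_{x}\{\omega_{1}+\cdots+\omega_{n}\ge k\}.
\end{equation}
It can be computed in $O(n^{2})$ arithmetic operations, since $F_{k}=F_{k}^{(n)}$ for the recursion
\[
F_{k}^{(0)}=I\{k\le0\},\qquad F_{k}^{(i)}=(1-x_{i})F_{k}^{(i-1)}+x_{i}F_{k-1}^{(i-1)}.
\]

\paragraph{The comparison theorem}
The weights of $w_{x}$ can be very large, but second moments suffice to control them. For independent data, the next lemma is a form of Parseval's identity for multilinear polynomials, familiar from the invariance principle of Mossel et al.\ \citep{mossel2010}.

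\begin{lem}\label{lem:square}
Under \eqref{eq:cond}, we have $\E w_{x}(A)^{2}\le\PP\{\xi\in A\}$ for every $A\subset\{0,1\}^{n}$.
\end{lem}
\begin{proof}
We prove by induction on $n$ that $\E f(x)^{2}\le\E f(\xi)^{2}$ whenever $f$ is affine in each coordinate. There is nothing to prove for $n=0$. Write $f(x)=(1-x_{n})f_{0}+x_{n}f_{1}$, where $f_{0}$ and $f_{1}$ are functions of the same kind of $x_{1},\ldots,x_{n-1}$. Then
\[
f(x)^{2}=(1-x_{n})f_{0}^{2}+x_{n}f_{1}^{2}-(x_{n}-x_{n}^{2})(f_{1}-f_{0})^{2}.
\]
By \eqref{eq:cond}, the conditional expectation given $x_{1},\ldots,x_{n-1}$ is at most $(1-p_{n})f_{0}^{2}+p_{n}f_{1}^{2}$. Applying the induction hypothesis to $f_{0}$ and $f_{1}$ proves the claim. Now take $f(x)=w_{x}(A)$, for which $f(\xi)^{2}=I\{\xi\in A\}$.
\end{proof}

\begin{thm}[Comparison with coin flips under two moments]\label{thm:main}
Assume \eqref{eq:cond}. For every statistic $T:\{0,1\}^{n}\to\RR$ and every convex $\Phi:[t_{0},t_{m}]\to[0,\infty)$,
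\[
\E\Phi\big(T^{\sharp}(x)\big)\le2\,\E\Phi\big(T(\xi)\big).
\]
In particular, if $p_{1}=\cdots=p_{n}=p$, then for every convex $\Phi:[0,1]\to[0,\infty)$,
\begin{equation}\label{eq:main}
\E\Phi(\xhat)\le2\,\E\Phi(B_{p}/n).
\end{equation}
\end{thm}
\begin{proof}
We may assume $m\ge1$. Put $u_{j}=\phi(w_{x}\{T\ge t_{j}\})\in[0,1]$. Since $w_{x}$ has total mass one, \eqref{eq:phi} and Lemma \ref{lem:square} give both
\begin{equation}\label{eq:levels}
\E u_{j}\le2\PP\{T(\xi)\ge t_{j}\}\qquad\text{and}\qquad\E(1-u_{j})\le2\PP\{T(\xi)<t_{j}\}.
\end{equation}
The sequence $(u_{j})$ need not be monotone, and the next step shows that this does no harm.

Let $d_{j}=t_{j}-t_{j-1}$ and $s_{j}=(\Phi(t_{j})-\Phi(t_{j-1}))/d_{j}$. By convexity, $s_{1}\le\cdots\le s_{m}$. Choose $r$ with $T^{\sharp}(x)\in[t_{r-1},t_{r}]$. Bounding $\Phi$ by its chord on this interval, we get
\begin{align*}
\Phi\big(T^{\sharp}(x)\big)
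&\le\Phi(t_{r-1})+s_{r}\Big(\sum_{j\ge r}d_{j}u_{j}-\sum_{j<r}d_{j}(1-u_{j})\Big)\\
&\le\Phi(t_{r-1})+\sum_{j\ge r}s_{j}d_{j}u_{j}-\sum_{j<r}s_{j}d_{j}(1-u_{j})\\
&=\Phi(t_{0})+\sum_{j=1}^{m}s_{j}d_{j}u_{j}.
\end{align*}
The last expression does not involve $r$. Let $j_{*}$ minimize $\Phi(t_{j})$ over $0\le j\le m$. Then $s_{j}\ge0$ for $j>j_{*}$ and $s_{j}\le0$ for $j\le j_{*}$, so the expression equals
\begin{equation}\label{eq:layers}
\Phi(t_{j_{*}})+\sum_{j>j_{*}}|s_{j}|d_{j}u_{j}+\sum_{j\le j_{*}}|s_{j}|d_{j}(1-u_{j}).
\end{equation}
If each $u_{j}$ is replaced by $I\{T(\xi)\ge t_{j}\}$, then \eqref{eq:layers} telescopes to $\Phi(T(\xi))$. Taking expectations and using \eqref{eq:levels} term by term therefore yields
\[
\E\Phi\big(T^{\sharp}(x)\big)\le\Phi(t_{j_{*}})+2\big(\E\Phi(T(\xi))-\Phi(t_{j_{*}})\big)\le2\,\E\Phi(T(\xi)).\qedhere
\]
\end{proof}

\begin{rmk}[Minimax risks and tests]
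The extension $T^{\sharp}$ depends neither on $\Phi$ nor on the means. Let $\mathbf{p}=(p_{1},\ldots,p_{n})$ range over any subset of $[0,1]^{n}$, and let $L(t,\mathbf{p})\ge0$ be any loss that is convex in the decision $t\in\RR$. Write $\mathfrak{M}_{\mathrm{coin}}$ for the minimax risk when $\xi$ is observed, and $\mathfrak{M}$ for the minimax risk over all data satisfying \eqref{eq:cond}. Since $\xi$ itself satisfies \eqref{eq:cond}, we have for every $n$ that
\[
\mathfrak{M}_{\mathrm{coin}}\le\mathfrak{M}\le2\,\mathfrak{M}_{\mathrm{coin}}.
\]
Likewise, any test $T$ for coins gives a randomized test, with rejection probability $T^{\sharp}$, whose errors of both kinds are at most doubled. Two-point laws were already known to be extremal for the Hellinger distance under mean and variance constraints \citep{nishiyama2020}. Elementary symmetric polynomials of the sample, of which the $F_{k}$ are linear combinations, have recently been used in a different way to test the mean of non-negative data \citep{ming2026}.
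\end{rmk}

\paragraph{Deviation bounds for $\xhat$}
The usual consequences of Theorem \ref{thm:hoeffding} now follow from \eqref{eq:main}. Part (iii) below uses the method of Pinelis \citep{pinelis1998} and Bentkus \citep{bentkus2004}.

\begin{prop}[Binomial tails]\label{prop:tails}
Assume \eqref{eq:cond} with $p_{1}=\cdots=p_{n}=p$.
\begin{enumerate}
\item[(i)] For all $\lambda\in\RR$, $\ \E e^{\lambda n\xhat}\le2(1-p+pe^{\lambda})^{n}\le2e^{\lambda np+n\lambda^{2}/8}$.
\item[(ii)] $\PP\{\xhat\ge q\}\le2e^{-n\kl(q,p)}$ for $q\in[p,1]$, and $\PP\{\xhat\le q\}\le2e^{-n\kl(q,p)}$ for $q\in[0,p]$.
\item[(iii)] For every integer $k$, $\ \PP\{n\xhat\ge k\}\le2e\PP\{B_{p}\ge k\}$ and $\PP\{n\xhat\le k\}\le2e\PP\{B_{p}\le k\}$.
\end{enumerate}
\end{prop}
\begin{proof}
Part (i) is \eqref{eq:main} with $\Phi(t)=e^{\lambda nt}$, followed by Hoeffding's lemma. Part (ii) is the resulting Chernoff bound.

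For (iii), replacing each $x_{i}$ by $1-x_{i}$ preserves \eqref{eq:cond}, with mean $1-p$, and replaces $\xhat$ by $1-\xhat$. It is thus enough to treat the upper tail. We may assume $1\le k\le n$. We may also assume $0<p<1$, because otherwise $x_{i}=p=\xhat$ almost surely. The sequence $S(j)=\PP\{B_{p}\ge j\}$, $j\in\ZZ$, is log-concave, as it consists of the tail sums of a log-concave sequence. Define $\lambda>0$ by $e^{-\lambda}=S(k)/S(k-1)$. Then $S(j)\le S(k)e^{-\lambda(j-k)}$ for all $j$, and so $\PP\{B_{p}>y\}\le S(k)e^{-\lambda(y-k)}$ for all real $y$. With $a=k-1/\lambda$, Markov's inequality and \eqref{eq:main} give
\[
\PP\{n\xhat\ge k\}\le\lambda\E(n\xhat-a)_{+}\le2\lambda\int_{a}^{\infty}\PP\{B_{p}>y\}\,dy\le2eS(k).\qedhere
\]
\end{proof}

For instance, let $y_{1},\ldots,y_{n}$ be independent copies of $y$, with $\E y^{2}\le M$. The variables $x_{i}=(1+y_{i}/\sqrt{M})/2$ have a law in $\QQ$. Setting $\widehat{y}=\sqrt{M}(2\xhat-1)$, we obtain for all $\lambda\in\RR$ and $t>0$ that
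\begin{equation}\label{eq:subg}
\E e^{\lambda(\widehat{y}-\E y)}\le2\exp\Big(\frac{\lambda^{2}M}{2n}\Big),\qquad
\PP\{|\widehat{y}-\E y|\ge t\}\le4\exp\Big(-\frac{nt^{2}}{2M}\Big).
\end{equation}
These are exactly twice Hoeffding's bounds for variables with $|y|\le\sqrt{M}$.

\paragraph{Typical behavior}
Although the bounds above depend on the second moment, the typical error depends only on the true variance. A conservative choice of $M$ therefore costs no asymptotic efficiency.

\begin{prop}[Efficiency]\label{prop:efficient}
For an iid sequence from a fixed law in $\QQ$, $\ \sqrt{n}\,(\xhat-n^{-1}\sum_{i}x_{i})\to0$ in probability. In particular, $\sqrt{n}(\xhat-p)$ converges in law to $N(0,\operatorname{var}x_{1})$.
\end{prop}

\paragraph{Limits of the comparison}
The next result concerns the constant, the class of distributions, and the form of the estimator. It is proved in the appendix, along with Proposition \ref{prop:efficient}.

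\begin{prop}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $V:\RR^{n}\to\RR$ satisfy $\E\Phi(V(x))\le C\E\Phi(\sum_{i}\xi_{i})$ for all convex $\Phi:\RR\to[0,\infty)$. If this holds for all independent data satisfying \eqref{eq:cond}, then $C\ge2$. If it holds for all iid data satisfying \eqref{eq:cond}, then $C\ge1+(1-1/n)^{n-1}>1+1/e$, where $0^{0}=1$.
\item[(ii)] Let $\mathcal{C}$ be a convex class of laws with finite means that strictly contains $\QQ$. There are no estimators $V_{n}$ and constants $C_{n}=e^{o(n)}$ such that $\PP\{|V_{n}-\E x_{1}|\ge t\}\le C_{n}e^{-2nt^{2}}$ for all $n$, all $t>0$ and all iid samples from laws in $\mathcal{C}$.
\item[(iii)] Let $n\ge2$, and let $V=n^{-1}\sum_{i}\psi(y_{i})$ for any measurable $\psi$, possibly depending on $n$. Suppose that $K\ge1$, and that $V$, or its projection onto $[0,1]$, satisfies $\PP\{|V-\E y|>t\}\le4e^{-nt^{2}/(2K)}$ for all $t>0$ and all iid samples with $y\ge0$ and $\E y^{2}\le1$. Then $K\ge cn^{1/3}/(\log n)^{2/3}$ for an absolute constant $c>0$.
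\end{enumerate}
\end{prop}

\noindent By \eqref{eq:subg}, our estimator achieves $K=1$ in part (iii). Thus the obstacle suspected in \citep{holland2019} is real for the additive estimators considered there, and disappears when additivity is dropped.

\section{PAC-Bayesian bounds under a second moment condition}\label{sec:bounds}

We return to the learning problem. Assume that the losses are square-integrable, and that for known constants $a<b$,
\begin{equation}\label{eq:A}
\E_{\mu}\big[(l(h;z)-a)(b-l(h;z))\big]\ge0,\qquad h\in\HH.
\end{equation}
A loss lies in $[a,b]$ when this product is non-negative pointwise; we ask for this only on average. There are two main examples.
\begin{enumerate}
\item A bounded second moment, $\E_{\mu}l^{2}\le M$. This is \eqref{eq:A} with $b=-a=\sqrt{M}$.
\item A second moment controlled by the risk, $\E_{\mu}l^{2}\le bR$. This is \eqref{eq:A} with $a=0$.
\end{enumerate}
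Define $\Rhat(h)=a+(b-a)\xhat$, where $\xhat$ is computed from $x_{i}=(l(h;z_{i})-a)/(b-a)$, and put $\Ghat=\E_{\rho}\Rhat$. Except in formulas containing $M$ or $b$, we rescale so that $a=0$ and $b=1$. The loss of each hypothesis then has a law in $\QQ$, and $R$ and $\Rhat$ take values in $[0,1]$.

\paragraph{Countable model case}
For classification, the sharp form of Occam's bound inverts the exact binomial tail \citep{langford2005}. With
\[
\overline{\mathrm{Bin}}(k,\alpha)=\sup\big\{p\in[0,1]:\PP\{B_{p}\le k\}>\alpha\big\},
\]
it reads $R(h)\le\overline{\mathrm{Bin}}(n\widehat{R}(h),\nu(h)\delta)$. Even this bound carries over.

\begin{thm}\label{thm:countable}
Assume \eqref{eq:A}, and let $\HH$ be countable with $\nu(h)>0$ for all $h$. With probability at least $1-\delta$, for all $h\in\HH$,
\[
R(h)\le\overline{\mathrm{Bin}}\Big(\lceil n\Rhat(h)\rceil,\ \frac{\nu(h)\delta}{2e}\Big).
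\]
\end{thm}
\begin{proof}
Let $k_{h}$ be the largest integer with $\PP\{B_{R(h)}\le k_{h}\}\le\nu(h)\delta/(2e)$. If the bound fails at $h$, then $n\Rhat(h)\le k_{h}$. By Proposition \ref{prop:tails}(iii), this has probability at most $\nu(h)\delta$. Now sum over $h$.
\end{proof}

\paragraph{General model case}
We use the standard change of measure inequality \citep{catoni2007}: for measurable $f$ bounded below,
\begin{equation}\label{eq:DV}
\E_{\rho}f\le\KL(\rho;\nu)+\log\E_{\nu}e^{f}.
\end{equation}
For bounded $f$, equality holds when $d\rho/d\nu\propto e^{f}$.

\begin{thm}[PAC-Bayes at the cost of one bit]\label{thm:pacbayes}
Assume \eqref{eq:A}, and let $\Delta$ be a comparator. With probability at least $1-\delta$, for all $\rho$,
\[
n\Delta(\Ghat,G_{\rho})\le n\E_{\rho}\Delta(\Rhat,R)\le\KL(\rho;\nu)+\log\frac{2I_{\Delta}(n)}{\delta}.
\]
In particular, with probability at least $1-\delta$, for all $\rho$,
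\begin{equation}\label{eq:seeger}
\kl(\Ghat,G_{\rho})\le\E_{\rho}\kl(\Rhat,R)\le\varepsilon_{\rho}:=\frac{\KL(\rho;\nu)+\log(4\sqrt{n}/\delta)}{n}.
\end{equation}
\end{thm}
\begin{proof}
Put $f(h)=n\Delta(\Rhat(h),R(h))$. If $0<R(h)<1$, the function $t\mapsto\exp(n\Delta(t,R(h)))$ is finite, non-negative and convex, so \eqref{eq:main} gives $\E e^{f(h)}\le2I_{\Delta}(n)$. If $R(h)\in\{0,1\}$, then $\Rhat(h)=R(h)=B_{R(h)}/n$ almost surely, and the same bound holds. By Tonelli's theorem and Markov's inequality, $\E_{\nu}e^{f}\le2I_{\Delta}(n)/\delta$ with probability at least $1-\delta$. On this event, \eqref{eq:DV} gives the second inequality for every $\rho$. The first is Jensen's inequality. Taking $\Delta=\kl$ and using \eqref{eq:maurer} gives \eqref{eq:seeger}.
\end{proof}

\begin{rmk}
The rescaling may depend on $h$. Suppose $\E_{\mu}l(h;z)^{2}\le M(h)$ for a known positive measurable function $M$, and use $b=-a=\sqrt{M(h)}$. The second inequality in \eqref{eq:seeger}, with Pinsker's inequality and Cauchy--Schwarz, gives on the original scale
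\[
|G_{\rho}-\Ghat|\le\sqrt{\frac{2\,\E_{\rho}M\,\big(\KL(\rho;\nu)+\log(4\sqrt{n}/\delta)\big)}{n}}
\]
for all $\rho$ with $\E_{\rho}M<\infty$. Compared with the main theorem of \citep{holland2019}, this bound is two-sided, needs no third moment, and has no term depending on the quality of the prior other than the relative entropy.
\end{rmk}

\paragraph{The optimal posterior}
As for bounded losses \citep{germain2009,rodriguez2024}, the bound \eqref{eq:seeger} can be minimized within the Gibbs family. For $\lambda>0$, define
\[
\frac{d\rho_{\lambda}}{d\nu}(h)=\frac{\exp(-\lambda n\Rhat(h))}{Z_{\lambda}},\qquad
Z_{\lambda}=\E_{\nu}\exp(-\lambda n\Rhat),\qquad
U_{\lambda}=\frac{1-\big(\delta Z_{\lambda}/(4\sqrt{n})\big)^{1/n}}{1-e^{-\lambda}}.
\]
Let $\widehat{\lambda}$ be the first positive rational, in a fixed enumeration, with $U_{\widehat{\lambda}}<\inf_{\lambda}U_{\lambda}+1/n$, and set $\gibbs=\rho_{\widehat{\lambda}}$. Because $\Rhat$ concentrates on both sides, we can bound the risk of $\gibbs$ by population quantities alone. Write
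\[
\kl^{-1}(q,\varepsilon)=\max\{p\in[q,1]:\kl(q,p)\le\varepsilon\},\qquad
q_{\delta}(p)=\max\{q\in[p,1]:n\kl(q,p)\le\log(2/\delta)\}.
\]

\begin{prop}[Oracle inequality for the Gibbs posterior]\label{prop:gibbs}
Assume \eqref{eq:A}. With probability at least $1-2\delta$,
\begin{equation}\label{eq:oracle}
G_{\gibbs}\le U_{\widehat{\lambda}}\le\inf_{\rho}\kl^{-1}\big(q_{\delta}(G_{\rho}),\varepsilon_{\rho}\big)+\frac{1}{n},
\end{equation}
where $\rho$ ranges over distributions with $\KL(\rho;\nu)<\infty$. In the two examples above, this implies respectively
\begin{align*}
G_{\gibbs}&\le\inf_{\rho}\Big(G_{\rho}+\sqrt{2M\varepsilon_{\rho}}\Big)+\sqrt{\frac{2M\log(2/\delta)}{n}}+\frac{2\sqrt{M}}{n},\\
G_{\gibbs}&\le\inf_{\rho}\Big(\sqrt{G_{\rho}}+\sqrt{b\varepsilon_{\rho}}+\sqrt{b\log(2/\delta)/n}\Big)^{2}+\frac{b}{n}.
\end{align*}
\end{prop}
\begin{proof}
Let $C_{\lambda}(q,\varepsilon)=(1-e^{-\lambda q-\varepsilon})/(1-e^{-\lambda})$, which increases in $q$ and in $\varepsilon$. Applying \eqref{eq:DV} on a two-point space gives
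\[
\kl(q,p)\ge-\lambda q-\log(1-p+pe^{-\lambda}).
\]
Hence $\kl(q,p)\le\varepsilon$ implies $p\le C_{\lambda}(q,\varepsilon)$ for all $\lambda>0$. When $q<p<1$, the supremum of the right side over $\lambda>0$ equals $\kl(q,p)$: take $e^{\lambda}=p(1-q)/(q(1-p))$, or let $\lambda\to\infty$ if $q=0$. So every $p$ with $\kl^{-1}(q,\varepsilon)<p<1$ exceeds some $C_{\lambda}(q,\varepsilon)$. Since also $\lim_{\lambda\to\infty}C_{\lambda}(q,\varepsilon)\le1$, we have
\begin{equation}\label{eq:dual}
\inf_{\lambda>0}C_{\lambda}(q,\varepsilon)=\kl^{-1}(q,\varepsilon).
\end{equation}

By \eqref{eq:DV} with $f=-\lambda n\Rhat$, we have $U_{\lambda}\le C_{\lambda}(\Ghat,\varepsilon_{\rho})$ for every $\rho$, with equality at $\rho=\rho_{\lambda}$. On the event \eqref{eq:seeger}, it follows that $G_{\rho_{\lambda}}\le U_{\lambda}$ for all $\lambda$. Thus the first inequality in \eqref{eq:oracle} fails with probability at most $\delta$.

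For the second, fix a non-random $\rho$ and $\theta>0$. The function $\Lambda(p)=n\log(1-p+pe^{\theta})$ is concave. Using Jensen's inequality twice and then Proposition \ref{prop:tails}(i),
\[
\E\exp\big(\theta n\Ghat-\Lambda(G_{\rho})\big)\le\E\E_{\rho}\exp\big(\theta n\Rhat-\Lambda(R)\big)\le2.
\]
The Chernoff bound now gives $\Ghat\le q_{\delta}(G_{\rho})$ with probability at least $1-\delta$. On that event, \eqref{eq:dual} yields $\inf_{\lambda}U_{\lambda}\le\kl^{-1}(q_{\delta}(G_{\rho}),\varepsilon_{\rho})$. The right side is deterministic. Taking a sequence of distributions along which it decreases to its infimum shows that the second inequality in \eqref{eq:oracle} also fails with probability at most $\delta$.

The last two bounds follow by rescaling, using $\kl(q,p)\ge2(p-q)^{2}$ and $\kl(q,p)\ge(\sqrt{p}-\sqrt{q})^{2}$ respectively.
\end{proof}

The kl form of \eqref{eq:oracle} is the correct one for heavy-tailed losses, in the following sense.

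\begin{prop}[Limiting minimax risk]\label{prop:minimax}
Fix $\kappa>0$ and $p\in(0,1)$. Consider all problems with $|\HH|=\lceil e^{\kappa n}\rceil$ that satisfy \eqref{eq:A} and $\min_{h}R(h)\le p$. As $n\to\infty$, the minimax expected Gibbs risk converges to $\kl^{-1}(p,\kappa)$. The limit is the same if the losses are required to take values in $\{0,1\}$. The posterior $\gibbs$, with uniform prior and $\delta=1/n$, attains it without knowledge of $p$.
\end{prop}

\section{Conclusions}\label{sec:conclusions}

For real-valued decisions under non-negative convex loss, data with the means of coin flips and no larger variances are as good as coin flips, up to a factor of two in risk. This transfers the comparator-based PAC-Bayesian theory, with its constants and its fast rates, to losses with only two moments. The method needs a known moment bound, and it does not by itself transfer results that use the empirical variance or the dependence between the losses of different hypotheses. For iid samples of size $n\ge2$, we have shown that the best constant in \eqref{eq:main} over all estimators lies between $1+1/e$ and $2$. Its exact value remains open.

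\appendix

\section{Technical appendix}

\subsection{Additional proofs}

\paragraph{Efficiency}
The estimator commutes with reflections of the signed law of the number of successes. We show that this law is nearly symmetric about $\sum_{j}x_{j}$.

\begin{proof}[Proof of Proposition \ref{prop:efficient}]
Define $F_{k}$ by \eqref{eq:xhat} for all $k\in\ZZ$, so that $F_{k}=1$ for $k\le0$ and $F_{k}=0$ for $k>n$. Let $S=\sum_{j}x_{j}$, let $c$ be an integer nearest to $2S$, and put $F'_{k}=1-F_{c+1-k}$. Sum over $-L<k\le c+L$ for large $L$. This range is invariant under $k\mapsto c+1-k$, so $\phi(1-u)=1-\phi(u)$ gives
\begin{equation}\label{eq:reflect}
\sum_{k\in\ZZ}\big(\phi(F_{k})-\phi(F'_{k})\big)=2(L+n\xhat)-(c+2L)=2n\xhat-c.
\end{equation}
We must show that this is $o_{P}(\sqrt{n})$.

With $D(u)=u^{2}+(1-u)^{2}$, we have
\[
\phi(u)-\phi(v)=\frac{(u-v)\big(u(1-v)+v(1-u)\big)}{D(u)D(v)}.
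\]
Since $1/D\le2$ and $|1-v|/D(v)\le\sqrt{2}$, it follows that
\[
|\phi(u)-\phi(v)|\le3|u-v|\big(|u-\beta|+|v-\beta|\big)
\]
for $\beta=0$, and by symmetry also for $\beta=1$. Let $H_{k}=I\{k\le np\}$, and let $\|\cdot\|$ be the norm of $\ell^{2}(\ZZ)$. By \eqref{eq:reflect} and Cauchy--Schwarz,
\[
|2n\xhat-c|\le3\|F-F'\|\big(\|F-H\|+\|F'-H\|\big).
\]
Lemma \ref{lem:square} gives $\E\|F-H\|^{2}\le\E|B_{p}-\lfloor np\rfloor|\le\sqrt{n}+1$. Reflecting $H$ in the same way as $F$ gives
\[
\|F'-H\|\le\|F-H\|+|c-2\lfloor np\rfloor|^{1/2}=O_{P}(n^{1/4}).
\]
It remains to prove that $\|F-F'\|^{2}=o_{P}(\sqrt{n})$.

Put
\[
\chi(\theta)=\sum_{k}(F_{k}-F_{k+1})e^{\ii k\theta}=\prod_{j=1}^{n}\big(1+x_{j}(e^{\ii\theta}-1)\big),\qquad
J(\theta)=\operatorname{Im}\big(e^{-\ii c\theta/2}\chi(\theta)\big).
\]
Summation by parts gives $(1-e^{-\ii\theta})\sum_{k}(F_{k}-F'_{k})e^{\ii k\theta}=\chi(\theta)-e^{\ii c\theta}\overline{\chi(\theta)}$, and the right side has modulus $2|J(\theta)|$. By Parseval's identity,
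\[
\|F-F'\|^{2}=\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{J(\theta)^{2}}{\sin^{2}(\theta/2)}\,d\theta\le\frac{\pi}{2}\int_{-\pi}^{\pi}\frac{J(\theta)^{2}}{\theta^{2}}\,d\theta.
\]
Also, $|1+u(e^{\ii\theta}-1)|^{2}=1-2u(1-u)(1-\cos\theta)$ for real $u$, so $\E|\chi(\theta)|^{2}\le1$. Fix $A>0$. The part of the last integral over $|\theta|>A/\sqrt{n}$ has expectation at most $2\sqrt{n}/A$.

For the remaining part, let $K_{n}=1+\max_{j}|x_{j}|$. This is $o_{P}(\sqrt{n})$ because the second moment is finite. On the event $AK_{n}\le\sqrt{n}/2$, Taylor expansion gives, for $|\theta|\le A/\sqrt{n}$,
\[
\log\big(1+x_{j}(e^{\ii\theta}-1)\big)=\ii x_{j}\theta-\tfrac{1}{2}x_{j}(1-x_{j})\theta^{2}+O\big((1+|x_{j}|)^{3}|\theta|^{3}\big),
\]
with an absolute implied constant $C$. Summing the imaginary parts and using $|S-c/2|\le1/4$, we obtain
\[
|J(\theta)|\le|\chi(\theta)|\,|\theta|\,W_{n},\qquad
W_{n}=\frac{1}{4}+\frac{CA^{2}K_{n}}{n}\sum_{j=1}^{n}(1+|x_{j}|)^{2}=o_{P}(\sqrt{n}).
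\]
This part of the integral is therefore at most $W_{n}^{2}\int_{|\theta|\le A/\sqrt{n}}|\chi(\theta)|^{2}\,d\theta=o_{P}(n)\,O_{P}(n^{-1/2})$. Since $A$ is arbitrary, $\|F-F'\|^{2}=o_{P}(\sqrt{n})$.
\end{proof}

\paragraph{Sharpness}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{Part (i).} We begin with iid data. By Jensen's inequality we may average $V$ over permutations, and so assume that it is symmetric. Put $\gamma=(1-1/n)^{n-1}$ and $u=1/(1+\gamma)$. For small $\eta>0$, let $v_{\eta}=V(u,-\eta,\ldots,-\eta)$. We use two laws with $\E x_{1}(1-x_{1})=0$. Such laws belong to $\QQ$, and satisfy $p=\E x_{1}^{2}$ and $1-p=\E(1-x_{1})^{2}$. All asymptotics below are as $\eta\to0$.

The first law has mass $\epsilon$ at $u$ and mass $1-\epsilon$ at $-\eta$, where $\epsilon u(1-u)=(1-\epsilon)\eta(1+\eta)$. Then $\epsilon$ is of order $\eta$, and $p\sim\epsilon u^{2}$. Taking $\Phi(t)=|t|$ gives $n\epsilon(1-\epsilon)^{n-1}|v_{\eta}|\le Cnp$. Hence
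\[
v_{\eta}\le Cu^{2}+o(1).
\]

The second law has mass $\alpha=\eta(1-1/n)$ at $-\eta$, mass $\beta=\eta/(n(1-u)^{2})$ at $u$, and its remaining mass at $1+\eta'$. Here $\eta'\ge0$ solves
\[
(1-\alpha-\beta)\eta'(1+\eta')=\beta u(1-u)-\alpha\eta(1+\eta).
\]
The right side is positive for small $\eta$, and $\eta'=O(\eta)$. Thus $1-p=\alpha(1+\eta)^{2}+\eta/n+O(\eta^{2})\sim\eta$. Taking $\Phi(t)=(1-t)_{+}$ gives $n\beta\alpha^{n-1}(1-v_{\eta})_{+}\le C(1-p)^{n}$. Hence
\[
1-v_{\eta}\le C(1-u)^{2}/\gamma+o(1).
\]
Adding the two bounds yields $1\le C(u^{2}+(1-u)^{2}/\gamma)=C/(1+\gamma)$, as claimed. For $n=1$ this says $C\ge2$. The statement for independent data reduces to that case by setting $x_{2}=\cdots=x_{n}=0$.

\medskip
\emph{Part (ii).} Suppose such estimators exist, and change variables to $y=2x-1$. Then $\QQ$ becomes the class with $\E y^{2}\le1$, and the assumed bound becomes $C_{n}e^{-nt^{2}/2}$. Take $P\in\mathcal{C}$ with second moment in $(1,\infty]$. For small $\epsilon>0$ there is a law $Q_{0}$ on $\{-1,1\}$ such that $W_{0}=\epsilon P+(1-\epsilon)Q_{0}$ has mean zero. Its variance exceeds one. For an interval $I=[-K,K]$, write
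\[
v(W)=\int_{I}y^{2}\,dW-\frac{1}{W(I)}\Big(\int_{I}y\,dW\Big)^{2}.
\]
Fix $K\ge1$ so large that $v(W_{0})>1$ and $P(I)>0$. Let $Q_{1}$ be the mixture that gives weight $1/(2K^{2})$ to $P(\,\cdot\mid I)$ and the remaining weight to the point $0$. Set
\[
Q=(1-\eta)Q_{0}+\eta Q_{1},\qquad W=\epsilon P+(1-\epsilon)Q\in\mathcal{C},
\]
with $\eta>0$ so small that $v:=v(W)>1$. The second moment of $Q$ is strictly less than one, and the restriction of $W$ to $I$ is at most a constant multiple of $Q$.

Let $g(y)=y-c$ on $I$ and $g=0$ elsewhere, with $c$ chosen so that $\int g\,dW=0$. Then $\int yg\,dW=\int g^{2}\,dW=v$. For small $s>0$, the two properties of $Q$ show that $Q+sgW/(1-\epsilon)$ is a probability law with second moment at most one. Therefore
\[
W_{s}:=(1+sg)W=\epsilon P+(1-\epsilon)\Big(Q+\frac{sgW}{1-\epsilon}\Big)\in\mathcal{C}.
\]
If $W$ has mean $m$, then $W_{s}$ has mean $m+sv$, while $\KL(W;W_{s})=s^{2}v/2+O(s^{3})$. Since $v>1$, we can fix $s$ and $0<t<sv$ with $\KL(W;W_{s})<t^{2}/2$.

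Let $A_{n}=\{|V_{n}-m|<sv-t\}$. The assumed bound gives $W^{n}(A_{n})\to1$ and $W_{s}^{n}(A_{n})\le C_{n}e^{-nt^{2}/2}$. Under $W$, however, $n^{-1}\sum_{i}\log(1+sg(y_{i}))\to-\KL(W;W_{s})$ in probability. Consequently $W_{s}^{n}(A_{n})\ge\exp(-n\KL(W;W_{s})-o(n))$, a contradiction.

\medskip
\emph{Part (iii).} Projection onto $[0,1]$ cannot increase the error, so it suffices to treat the projected estimator. Let $\tau=\sqrt{5K/n}$. By assumption, an error larger than $\tau$ has probability at most $4e^{-5/2}<1/2$. If $\tau>1/20$, then $K>n/2000$ and we are done. Assume therefore that $\tau\le1/20$, and note that $n\tau\ge1$.

Consider samples with values in $\{0,1/(4\tau)\}$. Before projection, $V$ is an affine function $A(N)$ of the number $N$ of non-zero values. The point mass at zero shows that $A(0)\le\tau$. Now give the non-zero value probability $\theta=16\tau^{2}\ge1/n$, so that $\E y^{2}=1$ and $\E y=4\tau$. By Markov's inequality, $N<2n\theta$ with probability at least $1/2$. Hence $A(N_{0})\ge3\tau$ for some $0<N_{0}<2n\theta$, and the slope of $A$ is at least $2\tau/(2n\theta)=1/(16n\tau)$. It follows that $A(N)\ge1$ whenever
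\[
N\ge k:=\lceil2n\theta+16n\tau\rceil.
\]
Here $k\le19n\tau\le n$. The event $\{N\ge k\}$ has probability at least $\theta^{k}\ge n^{-k}$, and on it the error is $1-4\tau>1/2$. Thus $n^{-k}\le4e^{-n/(8K)}$, which gives
\[
\frac{n}{8K}\le\log4+19n\tau\log n\le21\sqrt{5Kn}\,\log n.
\]
Rearranging proves the claim.
\end{proof}

\paragraph{Minimax risk}
The lower bound is the usual change of measure argument for identifying one biased coin among many.

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
For the upper bound, take $\rho$ in \eqref{eq:oracle} to be the point mass at a best hypothesis. Uniformly over the problems considered, $q_{\delta}(G_{\rho})\le p+o(1)$ and $\varepsilon_{\rho}=\kappa+o(1)$. Since $G_{\gibbs}\le1$ always, \eqref{eq:dual} gives for each fixed $\lambda>0$ that
\[
\E G_{\gibbs}\le C_{\lambda}\big(p+o(1),\kappa+o(1)\big)+3/n.
\]
Let $n\to\infty$, and then minimize over $\lambda$ using \eqref{eq:dual} again.

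For the lower bound, fix $q$ with $p<q<\kl^{-1}(p,\kappa)$, and $\kappa'$ with $\kl(p,q)<\kappa'<\kappa$. Let $\HH=\{1,\ldots,N\}$ with $N=\lceil e^{\kappa n}\rceil$, let $z\in\{0,1\}^{N}$, and let $l(h;z)$ be the $h$th coordinate of $z$. Under $\mu_{0}$, the coordinates are independent with mean $q$. Under $\mu_{j}$, the $j$th mean is changed to $p$. Let $L_{j}=d\mu_{j}^{n}/d\mu_{0}^{n}$. By the law of large numbers, $\alpha_{n}=\mu_{j}^{n}\{L_{j}>e^{\kappa'n}\}$ tends to zero, and it does not depend on $j$. Any data-dependent distribution $\widetilde{\rho}$ on $\HH$ satisfies
\[
\frac{1}{N}\sum_{j=1}^{N}\E_{\mu_{j}^{n}}\widetilde{\rho}(j)\le\alpha_{n}+\frac{e^{\kappa'n}}{N}\sum_{j=1}^{N}\E_{\mu_{0}^{n}}\widetilde{\rho}(j)=\alpha_{n}+\frac{e^{\kappa'n}}{N}\longrightarrow0.
\]
Under $\mu_{j}$, its Gibbs risk is $q-(q-p)\widetilde{\rho}(j)$. The minimax risk is therefore at least $q-o(1)$, already for losses in $\{0,1\}$. Letting $q$ increase to $\kl^{-1}(p,\kappa)$ completes the proof.
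\end{proof}

\end{document}
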